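\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\sfE}{\mathsf{E}}
\newcommand{\fc}{f^{\mathsf{cl}}}
\newcommand{\Fc}{\mathsf{F}^{\mathsf{cl}}}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\inte}{int}
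\DeclareMathOperator{\clo}{cl}

\begin{document}

\title{Asymptotically Exact Nested Invariant Sets\\for Neural Network Controlled Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct an interval embedding system that generates nested robustly forward invariant sets, with a guarantee of tightness, for locally Lipschitz continuous-time systems under neural network feedback. The sets are obtained from a working interval by removing balls centered on a lattice of spacing $\delta$. We show that (i) for any inclusion function, monotone or not, the sets along one trajectory are invariant and nested, provided that the working interval is invariant or the first set lies in its interior; (ii) for small $\delta$ and an inclusion function of accuracy $\gamma\le1$, they contain, at all times, only states reachable under perturbations of size $\eta=\gamma+O(\sqrt\delta)$; (iii) starting from any invariant interval, they converge to the true reachable sets as $\eta\to0$, uniformly in time, and their limit converges to the smallest uniformly attracting set. The order $\sqrt\delta$ in (ii) is sharp for these sets. The cost is exponential in the dimension: with $n$ states, $q$ disturbances and a linearly convergent inclusion function, $O(\eta^{-(n+q)})$ evaluations suffice, which is the optimal worst-case order for deterministic black-box methods.
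\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{feedback} law given by a neural network rarely comes with a proof that the closed loop is safe. A robustly forward invariant set provides such a proof for all future times and all admissible disturbances. A nested family of invariant sets says more: its largest member is a region where the system may be started, and its smallest member bounds the long-run effect of the disturbance.

The value of such a family depends on how tight it is. If the smallest computed set violates a specification, the designer needs to know whether the fault lies with the controller or with the analysis. This calls for sets that are exactly invariant under the continuous-time flow, together with a bound on their conservatism that does not deteriorate with time.

\paragraph*{Literature review}
Harapanahalli, Jafarpour, and Coogan~\cite[Theorem~1]{HJC}, extending~\cite{AC}, obtain nested invariant hyper-rectangles from one trajectory of a $2n$-dimensional embedding system. They assume a monotone inclusion function and an initial hyper-rectangle that passes a sign test. The limit is attracting, but its distance to the true attractor is not controlled. In~\cite{HC}, the sign test is extended to polytopes by a linear lifting, using the interval refinement of~\cite{SS}; the sets remain convex. Recent work on discrete-time neural feedback loops learns a change of coordinates~\cite{SYW}, computes controlled invariant sets~\cite{YZX}, or decides the invariance of a given constrained zonotope~\cite{ZX}.

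For general nonlinear systems, set-oriented methods converge to attractors and reachable sets~\cite{DH,Rieger,CG}, and their errors can be analyzed through inflated dynamics~\cite{Gruene}. They return unions of boxes, which need not be invariant under the flow. Invariant sets in continuous time are computed by interval methods in~\cite{LJZ}, and around exponentially stable equilibria in~\cite{GHM}. Barrier certificates exist for robustly safe systems~\cite{Ratschan}. For polynomial systems without disturbances, invariant polynomial sublevel sets approximate attractors in volume~\cite{JP,Schlosser}. To our knowledge, none of these works gives a nested family of invariant sets that tracks the reachable sets of a disturbed Lipschitz system uniformly in time.

Several of our tools are classical. Exterior balls are used to test invariance in~\cite{Bony}. Maxima of quadratics are the basis of max-plus methods for Hamilton--Jacobi equations~\cite{FM,AGL}, and their cells form a power diagram~\cite{Aur}. Optimizing over an interval of one-sided differences is the idea behind Godunov schemes~\cite{BO}. Quadratic penalization and square-root error bounds for monotone schemes go back to~\cite{CL}.

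\paragraph*{Contributions}
We embed the closed loop using squared distances to lattice points as lifted coordinates. Proposition~\ref{prop:inv} certifies the resulting nonconvex sets by a sign test. Theorem~\ref{thm:main}, the main result, gives the nestedness, invariance and attraction of~\cite[Theorem~1]{HJC} without monotonicity or continuity of the inclusion function. It replaces the initial sign test by a finite search, which succeeds if the working interval is invariant or the set found lies in its interior. For fine lattices, it also bounds the conservatism at all times. Theorem~\ref{thm:conv} shows that, as the lattice and the inclusion function are refined, the search succeeds and the family converges to the best possible one. This holds from any invariant interval, and from any compact set whose trajectories stay in a compact part of the interior of the working interval and are uniformly attracted to a compact subset of its own interior. For systems contracting in the Euclidean norm, Proposition~\ref{prop:first} places the limit inside every compact convex invariant subset of the working interval, up to a first-order error. Propositions~\ref{prop:sharp} and~\ref{prop:calls} give lower bounds. The price of tightness is an embedding of dimension $O(\delta^{-n})$ instead of $2n$.

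\paragraph*{Notation}
The Euclidean norm is $|\cdot|$, its closed unit ball is $\ball$, the Hausdorff distance is $d_H$, and $e_1,\dots,e_n$ is the standard basis. Vector inequalities are componentwise, and an interval is a set $[\ul x,\ol x]=\{x:\ul x\le x\le\ol x\}$. For the closed loop defined below, $\phi(t,x_0,\bfw)$ is the trajectory from $x_0$ under a piecewise continuous disturbance $\bfw:[0,\infty)\to\calW$, and $\calR(t,\calX)$ is the set of all such points with $x_0\in\calX$. We call $\calX$ \emph{invariant} if it is $\calW$-robustly forward invariant, that is, $\calR(t,\calX)\subseteq\calX$ for all $t\ge0$. A compact set $\calA$ \emph{uniformly attracts} $\calX$ if $\sup_{x\in\calR(t,\calX)}\dist(x,\calA)\to0$ as $t\to\infty$.

\section{Problem Statement}\label{sec:problem}
Let a plant $\dot x=f(x,u,w)$ be controlled by a neural network $u=N(x)$, so that
\begin{equation}\label{eq:sys}
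\dot x=\fc(x,w):=f(x,N(x),w),
\end{equation}
where $x\in\R^n$ and $w$ lies in an interval $\calW\subset\R^q$. We assume throughout that $\fc$ is locally Lipschitz. This holds for a locally Lipschitz plant and ReLU, sigmoid or tanh activations. Fix a working interval $\calS\subset\R^n$ and a nonempty compact set $\calK\subseteq\calS$ of initial states. Let $L$ be a Lipschitz constant of $\fc$ in $x$ on $\calS\times\calW$, and let $M=1+\max_{\calS\times\calW}|\fc|$.

In~\cite[Theorem~1]{HJC}, $\calK$ is an interval on each face of which a monotone inclusion function certifies that $\fc$ does not point outward. The conclusion is a nested family of invariant intervals that contain $\calR(t,\calK)$ and converge to an attracting interval. Such a $\calK$ is invariant, so this setting is covered below by taking $\calS=\calK$.

Any nested family of closed sets containing $\calR(t,\calK)$ contains the sets
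\begin{equation}\label{eq:Omega}
\Omega(t):=\clo\bigcup_{s\ge t}\calR(s,\calK),\qquad \calA:=\bigcap_{t\ge0}\Omega(t).
\end{equation}
If the trajectories from $\calK$ stay in $\calS$, these sets are nonempty, compact and invariant, and $\calA$ is the smallest compact set that uniformly attracts $\calK$. Thus $\Omega(t)$ is the best possible family. We seek computable nested invariant sets close to it.

To measure closeness, call a continuous piecewise affine curve $z:[0,T]\to\R^n$ an \emph{$\eta$-solution} if $\dist(z(0),\calK)\le\eta$ and, for each of its finitely many pieces, there are $x\in\calS$ and $w\in\calW$ with
\begin{equation}\label{eq:etasol}
|z(s)-x|\le\eta,\qquad |\dot z(s)-\fc(x,w)|\le\eta
\end{equation}
along that piece. We allow $T=0$. Let $\Omega^\eta(t)$ be the set of endpoints $z(T)$ of $\eta$-solutions with $T\ge t$. These are states that the closed loop can reach at time $t$ or later under measurement and velocity errors of size $\eta$.

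\section{Inclusion Functions and Lifted Coordinates}

\subsection{Inclusion Functions}
An \emph{$\calS$-localized inclusion function} assigns to intervals $B\subseteq\calS$ and $W\subseteq\calW$ an interval $\Fc(B,W)\supseteq\fc(B\times W)$. Constructions from neural network verifiers are given in~\cite[Section~III]{HJC}. We assume neither that $\Fc$ is continuous nor that it is monotone under inclusion. Both can fail in practice. For example, the adaptive rule of CROWN~\cite{CROWN} bounds a ReLU from below by $-1$ on $[-1,2]$, but by $0$ on the larger interval $[-3,2]$.

Fix $\delta\in(0,1]$ and write $\calW$ as a finite union of intervals $W_j$. The \emph{accuracy} of $\Fc$ is
\begin{equation}\label{eq:gamma}
\gamma:=\sup_{B,j}\ \diam\Fc(B,W_j),
\end{equation}
where $B$ ranges over intervals in $\calS$ with sides at most $4\delta$. We call $\Fc$ \emph{linearly convergent} if $\diam\Fc(B,W)$ is at most a constant times $\diam(B\times W)$. In that case $\gamma\to0$ as $\delta$ and the $W_j$ are refined. Such a function always exists, since the value at the center can be padded using a Lipschitz bound. Intersecting any other inclusion function with it preserves this property.

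\subsection{Localization of the Lifted Constraints}
Let $\Gamma=\delta\Z^n$ and $\Gamma_\calS=\{c\in\Gamma:\dist(c,\calS)<1\}$, and let $m=O(\delta^{-n})$ be the cardinality of $\Gamma_\calS$. A \emph{state} is a vector $y\in[0,1]^\Gamma$ with $y_c=1$ for $c\notin\Gamma_\calS$. It represents the compact set
\begin{equation}\label{eq:X}
\calX[y]:=\{x\in\calS:|x-c|^2\ge y_c\text{ for all }c\in\Gamma\}.
\end{equation}
Constraints with $c\notin\Gamma_\calS$ hold automatically on $\calS$, and increasing $y$ shrinks $\calX[y]$.

For $c\in\Gamma_\calS$, let $P_c(y)$ be the set of $x\in\calS$ at which constraint $c$ is violated and no other is violated more:
\[
0<y_c-|x-c|^2=\max_{c'\in\Gamma}\big(y_{c'}-|x-c'|^2\big).
\]
These sets play the role of the faces of a hyper-rectangle. Let $B_c(y)$ be the possibly empty interval of all $x\in\calS$ such that, for every $i$,
\begin{equation}\label{eq:B}
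\frac{y_{c-\delta e_i}-y_c}{2\delta}-\delta\le x_i-c_i\le\frac{y_c-y_{c+\delta e_i}}{2\delta}+\delta.
\end{equation}

\begin{lemma}[Localization]\label{lem:loc}
If states $y\le y'$ satisfy $y'_c\le y_c+\delta^2$, then $P_c(y')\subseteq B_c(y)$.
\end{lemma}
\begin{proof}
Let $x\in P_c(y')$. Comparing $c$ with $c\pm\delta e_i$ gives
\[
\pm2\delta(x_i-c_i)\le\delta^2+y'_c-y'_{c\pm\delta e_i}\le2\delta^2+y_c-y_{c\pm\delta e_i},
\]
which is~\eqref{eq:B}.
\end{proof}

\section{A Dynamical Approach to Tight Invariance}
Put $g_c(x,v)=2(x-c)^\top v-|x-c|^2$. For $c\in\Gamma_\calS$, set $\sfE_c(y)=+\infty$ if no $x\in B_c(y)$ satisfies $|x-c|^2\le y_c+\delta^2$. Otherwise, set
\begin{equation}\label{eq:E}
\sfE_c(y):=y_c+\min_j\ \min_{\substack{x\in B_c(y)\\ v\in\Fc(B_c(y),W_j)}}g_c(x,v).
\end{equation}
The inner minimum separates over coordinates. Each summand is concave in $x_i$ and affine in $v_i$, so it suffices to compare four endpoint values.

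For $y,y'$ as in Lemma~\ref{lem:loc}, any $x\in P_c(y')$ lies in $B_c(y)$ and has $|x-c|^2<y_c+\delta^2$. Therefore
\begin{equation}\label{eq:sound}
\sfE_c(y)\le y'_c+g_c(x,\fc(x,w))
\end{equation}
for all $x\in P_c(y')$ and $w\in\calW$.

\begin{proposition}[Forward invariance in lifted coordinates]\label{prop:inv}
Let $t\mapsto y(t)$ be a Lipschitz curve of states. Suppose that, for almost every $t$ and all $c\in\Gamma_\calS$, $x\in P_c(y(t))$ and $w\in\calW$,
\begin{equation}\label{eq:comp}
\dot y_c(t)\le y_c(t)+g_c(x,\fc(x,w)).
\end{equation}
Then every trajectory of~\eqref{eq:sys} from $\calX[y(0)]$ satisfies $x(t)\in\calX[y(t)]$ as long as it remains in $\calS$. In particular, if a state $y$ satisfies
\begin{equation}\label{eq:sign}
\sfE_c(y)\ge0\quad\text{for all }c\in\Gamma_\calS\text{ with }y_c>0,
\end{equation}
and either $\calS$ is invariant or $\calX[y]\subseteq\inte\calS$, then $\calX[y]$ is invariant.
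\end{proposition}
\begin{proof}
The function
\[
V(t)=\max\Big\{0,\max_{c\in\Gamma_\calS}\big(y_c(t)-|x(t)-c|^2\big)\Big\}
\]
is Lipschitz and $V(0)=0$. At almost every $t$ with $V(t)>0$, a maximizing $c$ has $x(t)\in P_c(y(t))$, and~\eqref{eq:comp} gives $\dot V=\dot y_c-2(x-c)^\top\dot x\le V$. At almost every other time $\dot V=0$. Gr\"onwall's inequality gives $V\equiv0$.

If~\eqref{eq:sign} holds, the constant curve $y$ satisfies~\eqref{eq:comp} by~\eqref{eq:sound}, because $P_c(y)$ is empty when $y_c=0$. A trajectory from $\calX[y]$ can therefore leave $\calS$ only through $\calX[y]\cap\partial\calS$, which either hypothesis rules out.
\end{proof}

A state satisfying~\eqref{eq:sign} is found by the following \emph{initial search}. Start from $y_c=\min\{1,\dist(c,\calK)^2\}$. While some $c$ violates~\eqref{eq:sign}, replace $y_c$ by $\max\{0,y_c-\delta^2\}$. The search stops after at most $m\lceil\delta^{-2}\rceil$ updates. Its output $y^0$ satisfies~\eqref{eq:sign} and $\calK\subseteq\calX[y^0]$.

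The \emph{embedding system} starts from $y(0)=y^0$ and is sampled at times $t_k=k\delta^2$. With $y^k=y(t_k)$, it is given on $[t_k,t_{k+1}]$, for $c\in\Gamma_\calS$, by
\begin{equation}\label{eq:emb}
\dot y_c=\sigma_c^k:=
\begin{cases}
\min\big\{\sfE_c(y^k),\,1,\,\frac{1-y_c^k}{\delta^2}\big\},&\sfE_c(y^k)\ge\delta,\\
0,&\text{otherwise.}
\end{cases}
\end{equation}
Its trajectory is piecewise affine and exists for every inclusion function, so there is no integration error to account for.

For the accuracy analysis we assume
\begin{equation}\label{eq:small}
\gamma\le1,\qquad \delta\le(256\sqrt n\,M^3)^{-1},
\end{equation}
and we write
\begin{equation}\label{eq:const}
\beta=\sqrt n\,M\delta,\qquad\rho=4\sqrt\beta,\qquad\eta=\gamma+3\rho.
\end{equation}
Then $\delta$, $\sqrt n\,\delta$ and $M\delta$ are at most $\beta\le1/256$. Also $\rho M\le1/4$ and $4\beta\le\rho$. Define
\[
\Psi_y(z):=\min_{c\in\Gamma}\big(y_c+|c-z|^2\big).
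\]
The intervals $B_c(y)$ can be large, and we have no control of $\Fc$ on large intervals. The next lemma shows that $B_c(y)$ is small whenever $c$ nearly attains this minimum. Only such $c$ enter the analysis, which is why no monotonicity is needed.

\begin{lemma}[Accuracy at near-minimizers]\label{lem:acc}
Assume~\eqref{eq:small}. Let $y$ be a state, $c\in\Gamma_\calS$, $z\in\R^n$, $a=c-z$ and $\psi=y_c+|a|^2$. Suppose that $|a|\le1$ and $\psi\le\Psi_y(z)+\delta^2$. Then $B_c(y)\subseteq c+a+2\beta\ball$. If also $\sfE_c(y)<\infty$, there are $x\in B_c(y)$, $w\in\calW$ and $p\in\R^n$ with $|p|\le2M$ such that
\begin{equation}\label{eq:acc}
|p+a-\fc(x,w)|\le\gamma,\qquad 2a^\top p\le\sfE_c(y)-\psi+9\beta.
\end{equation}
\end{lemma}
\begin{proof}
Comparing $c$ with $c\pm\delta e_i$ in $\Psi_y(z)$ gives $y_c-y_{c\pm\delta e_i}\le\pm2\delta a_i+2\delta^2$. By~\eqref{eq:B}, every $x\in B_c(y)$ has $|x_i-c_i-a_i|\le2\delta$. This proves the first claim and shows that~\eqref{eq:gamma} applies to $B_c(y)$.

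Let $(j,x,v)$ attain the minimum in~\eqref{eq:E}, and take any $w\in W_j$. Then $|v-\fc(x,w)|\le\gamma$, so $|v|\le M$. Set $p=v-a$ and $\xi=x-c-a$, so that $|p|\le2M$ and $|\xi|\le2\sqrt n\,\delta$. Expanding,
\begin{align*}
\sfE_c(y)&=y_c+2(a+\xi)^\top v-|a+\xi|^2\\
&=\psi+2a^\top p+2\xi^\top p-|\xi|^2.
\end{align*}
Since $2|\xi||p|\le8\beta$ and $|\xi|^2\le4\beta^2\le\beta$, we obtain~\eqref{eq:acc}.
\end{proof}

\begin{theorem}[A tight nested family of invariant sets]\label{thm:main}
Let $\Fc$ be any $\calS$-localized inclusion function for~\eqref{eq:sys}. Let $y(t)$ be the trajectory of~\eqref{eq:emb} from the output of the initial search, and put $\calX(t)=\calX[y(t)]$. Then $y(t)$ equals an equilibrium $y^\star$ of~\eqref{eq:emb} for all $t\ge2m/\delta$; write $\calX^\star=\calX[y^\star]$. If
\begin{equation}\label{eq:hyp}
\calS\text{ is invariant}\quad\text{or}\quad\calX(0)\subseteq\inte\calS,
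\end{equation}
then
\begin{enumerate}[i)]
\item every $\calX(t)$ is invariant, and $\calX(\tau)\subseteq\calX(t)$ for $t\le\tau$;
\item $\calR(t,\calX(0))\subseteq\calX(t)$ and $\Omega(t)\subseteq\calX(t)$ for all $t\ge0$. In particular, every trajectory from $\calX(0)\supseteq\calK$ is in $\calX^\star$ from time $2m/\delta$ on.
\end{enumerate}
If~\eqref{eq:small} holds, then, with or without~\eqref{eq:hyp},
\begin{enumerate}[i)]
\setcounter{enumi}{2}
\item $\calX(t)\subseteq\Omega^\eta(t)$ for all $t\ge0$, where
\[
\eta=\gamma+12\,(\sqrt n\,M\delta)^{1/2}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(Termination). A coordinate that changes during a step either rises by at least $\delta^3$ or reaches $1$. Hence at most $2m\delta^{-3}$ steps change the state. Once a step leaves the state unchanged, so do all later steps.

(Parts (i) and (ii)). The sets are nested because $\sigma_c^k\ge0$. We claim that, for $t\in[t_k,t_{k+1}]$, $x\in P_c(y(t))$ and $w\in\calW$,
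\begin{equation}\label{eq:memory}
0\le\sigma_c^k\le y_c(t)+g_c(x,\fc(x,w)).
\end{equation}
Suppose first that $\sigma_c^l>0$ for some $l\le k$, and take the largest such $l$. Then $y^l\le y(t)$, $y_c(t)\le y_c^l+\delta^2$, and $\sigma_c^k\le\sigma_c^l\le\sfE_c(y^l)$. Thus~\eqref{eq:sound} gives the claim. If there is no such $l$, then $y_c^0=y_c(t)>0$. Hence $\sigma_c^k=0\le\sfE_c(y^0)$ by~\eqref{eq:sign}, and~\eqref{eq:sound} again applies.

By Proposition~\ref{prop:inv} and~\eqref{eq:hyp}, $\calX(0)$ is invariant, so its trajectories stay in $\calS$. By~\eqref{eq:memory}, condition~\eqref{eq:comp} holds both for the curve $y(\cdot)$ and for the constant curve at any one of its values. The constant curves give (i). The curve itself gives $\calR(t,\calX(0))\subseteq\calX(t)$. As the sets are closed and nested, $\Omega(t)\subseteq\calX(t)$ follows.

(Part (iii)). Let $\theta=\rho^2=16\beta\le1/16$ and $\calU(y)=\{z:\Psi_y(z)\le\theta\}$. If $x\in\calX[y]$ and $c$ is a lattice point nearest to $x$, then $\Psi_y(x)\le2|x-c|^2\le n\delta^2/2\le\theta$. Thus $\calX[y]\subseteq\calU(y)$, and it suffices to prove $\calU(y(t))\subseteq\Omega^\eta(t)$.

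We build $\eta$-solutions backward, one segment at a time. With $a=c-z$ and $\psi=y_c+|a|^2$, we use
\begin{equation}\label{eq:back}
\Psi_y(z-hp)\le y_c+|a+hp|^2=\psi+h\big(2a^\top p+h|p|^2\big).
\end{equation}
The segment from $z-hp$ to $z$, traversed in time $h$, satisfies~\eqref{eq:etasol} whenever some $x\in\calS$ and $w\in\calW$ satisfy
\begin{equation}\label{eq:seg}
\begin{gathered}
|z-x|\le2\rho+2\beta,\qquad h|p|\le2\beta,\\
|p-\fc(x,w)|\le\gamma+\rho.
\end{gathered}
\end{equation}
When $|a|\le\rho$, the triple $(x,w,p)$ of Lemma~\ref{lem:acc} satisfies the first and last of these conditions, since $c+a=z+2a$.

\emph{The initial search.} We show by induction over its updates that every $z\in\calU(y)$ lies in $\Omega^\eta(0)$ and has $\dist(z,\calS)\le2\rho+2\beta$. At the start, $z\in\calU(y)$ means that $\dist(c,\calK)^2+|c-z|^2\le\rho^2$ for some $c$. Then $\dist(z,\calK)\le2\rho$, which suffices.

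Suppose an update lowers coordinate $c$, turning $y$ into $y'$, and let $z\in\calU(y')\setminus\calU(y)$. Then
\[
y'_c+|a|^2\le\theta<\Psi_y(z)\le\psi\le\theta+\delta^2.
\]
So $|a|\le\rho$ and Lemma~\ref{lem:acc} applies to $y$. As $\sfE_c(y)<0$, it gives $(x,w,p)$ with $2a^\top p\le-7\beta$. Take $h=\delta^2/\beta$. Then $h|p|\le2\beta$, so~\eqref{eq:seg} holds, and $h|p|^2\le4\beta$. By~\eqref{eq:back},
\[
\Psi_y(z-hp)\le\theta+\delta^2-3\delta^2\le\theta.
\]
By induction, $z-hp$ is the endpoint of an $\eta$-solution. Appending the segment shows that $z\in\Omega^\eta(0)$, and~\eqref{eq:seg} bounds $\dist(z,\calS)$.

\emph{The embedding trajectory.} Let $t=t_k+h$ with $0<h\le\delta^2$, and let $z\in\calU(y(t))$. We find $(x,w,p)$ satisfying~\eqref{eq:seg} with $z-hp\in\calU(y^k)$. Induction on $k$ then completes the proof, because the appended segment lasts exactly $h$.

Let $c$ attain $\Psi_{y(t)}(z)$. Then $|a|\le\rho$ and $y_c^k\le\theta$. Hence $c\in\Gamma_\calS$, and the third entry of the minimum in~\eqref{eq:emb} exceeds $1$. Write $\sigma=\sigma_c^k$ and $\psi=y_c^k+|a|^2$. Since every coordinate of $y(t)-y^k$ lies in $[0,\delta^2]$,
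\[
\psi\le\theta-h\sigma,\qquad\psi\le\Psi_{y^k}(z)+\delta^2.
\]

If $\sfE_c(y^k)\ge1$, then $\sigma=1$. Let $x$ be the projection of $z$ onto $\calS$, take any $w\in\calW$, and set $p=\fc(x,w)$. Since $z\in\calU(y(t))\subseteq\calU(y^0)$, the distance bound proved above gives~\eqref{eq:seg}. Moreover, $2a^\top p+h|p|^2\le2\rho M+\beta\le1$. The right side of~\eqref{eq:back} is therefore at most $\psi+h\le\theta$.

If $\sfE_c(y^k)<1$, then $\sfE_c(y^k)\le\sigma+\delta$. Take $(x,w,p)$ from Lemma~\ref{lem:acc} applied to $y^k$. Then~\eqref{eq:seg} holds and $h|p|^2\le4\beta^2\le\beta$. By~\eqref{eq:acc} and~\eqref{eq:back},
\begin{align*}
\Psi_{y^k}(z-hp)&\le(1-h)\psi+h(\sigma+11\beta)\\
&\le\theta-h(\theta-h\sigma-11\beta)\le\theta,
\end{align*}
because $h\sigma\le\beta$ and $\theta=16\beta$.
\end{proof}

Under~\eqref{eq:small} and~\eqref{eq:hyp}, Theorem~\ref{thm:main} gives
\[
\Omega(t)\subseteq\calX(t)\subseteq\Omega^\eta(t)\qquad\text{for all }t\ge0,
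\]
with an $\eta$ that does not depend on $t$ and requires no stability assumption. If $\calX(t)$ meets an unsafe set, then errors of size $\eta$ can drive the closed loop into that set at time $t$ or later.

\begin{remark}[Hyper-rectangles without monotonicity]
The argument for~\eqref{eq:memory} also works in dimension $2n$, though without a tightness guarantee. Start from an interval in $\calS$ that passes the sign test of~\cite{HJC} for an arbitrary inclusion function, and fix a period $\tau>0$. At each multiple of $\tau$, use $\Fc$ to bound from below the inward velocity on the part of the current interval within distance $\tau$ of each face. Move that face inward at this speed, clipped to $[0,1]$.

Each face stays inside the slab evaluated when it last moved, or inside the initial face. So the inward velocity on a face is at least its speed. If opposite faces meet, this forces both speeds to vanish, so they never cross. Comparing a trajectory with its projection onto the moving interval, or onto a frozen one, shows that their maximum-norm distance $d$ satisfies $\dot d\le L'd$ for a local Lipschitz constant $L'$. Hence the intervals are invariant and contain the reachable sets. Being nested, they converge to an attracting interval.
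\end{remark}

\section{Convergence to the Smallest Attracting Set}
We now convert the perturbation bound into a Hausdorff bound. The hypotheses of the next theorem hold automatically when $\calK=\calS$ is invariant, and hence in the setting of~\cite[Theorem~1]{HJC}. They also hold, for a large enough $\calS$, whenever $\Omega(0)$ is bounded and $\calK$ is uniformly attracted by a compact subset of its interior. No invariant interval or polytope needs to exist in that case.

\begin{theorem}[Asymptotic exactness]\label{thm:conv}
Suppose that $\calS$ is invariant or $\Omega(0)\subseteq\inte\calS$, and that $\calK$ is a neighborhood of $\calA$ relative to $\calS$. Let $\eta$ be as in~\eqref{eq:const}.
\begin{enumerate}[i)]
\item For each $\varepsilon>0$ there is $\eta_0>0$ such that, whenever $\eta\le\eta_0$, condition~\eqref{eq:hyp} holds and
\[
\sup_{t\ge0}d_H(\calX(t),\Omega(t))\le\varepsilon,\qquad d_H(\calX^\star,\calA)\le\varepsilon.
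\]
\item Suppose also that there are $\kappa,\mu>0$ such that
\[
\dist(\phi(t,x,\bfw),\calA)\le\kappa e^{-\mu t}\dist(x,\calA)
\]
for all $x\in\calK$, $t\ge0$ and $\bfw$. Then $d_H(\calX^\star,\calA)=O(\gamma+\sqrt\delta)$ as $\eta\to0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(Part (i)). Decrease $\varepsilon$ so that $\calS\cap(\calA+\varepsilon\ball)\subseteq\calK$ and, if $\calS$ is not invariant, $\Omega(0)+\varepsilon\ball\subseteq\inte\calS$. By compactness there is $T>0$ with $\Omega(T)\subseteq\calA+\frac\varepsilon2\ball$. Put $G=(1+2(1+L)T)e^{2LT}$. Choose $\eta_0\le\varepsilon/(2G)$ so small that $\eta\le\eta_0$ implies~\eqref{eq:small}.

Let $z$ be an $\eta$-solution with $\dist(z(s_0),\calK)\le\eta$. Let $x(\cdot)$ be the trajectory from a point of $\calK$ nearest to $z(s_0)$, driven by the piecewise constant disturbance in~\eqref{eq:etasol} from time $s_0$ on. It stays in $\calS$, so $|\dot z-\dot x|\le(1+L)\eta+L|z-x|$. Gr\"onwall's inequality gives
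\begin{equation}\label{eq:gron}
|z(s_0+s)-x(s)|\le G\eta\le\varepsilon/2,\qquad0\le s\le2T,
\end{equation}
as long as $z$ is defined. In particular, $z(s_0+T)$ is within $\varepsilon$ of $\calA$. Projection onto $\calS$ is nonexpansive and fixes $\calA$, so the projection of $z(s_0+T)$ lies in $\calK$. By~\eqref{eq:etasol}, $\dist(z(s_0+T),\calK)\le\eta$. Inductively, \eqref{eq:gron} holds for every $s_0=kT$ in the domain of $z$.

Consider an endpoint $z(t')$ with $t'\ge t$. If $t'\le T$, it is within $\varepsilon/2$ of $\Omega(t)$. Otherwise, choose $k$ with $t'-kT\in[T,2T]$. Then $z(t')$ is within $\varepsilon$ of $\calA\subseteq\Omega(t)$. By Theorem~\ref{thm:main}(iii), $\calX(t)\subseteq\Omega(t)+\varepsilon\ball$ for all $t$, and $\calX^\star\subseteq\calA+\varepsilon\ball$. The case $t=0$ gives~\eqref{eq:hyp}. Theorem~\ref{thm:main}(ii) now gives $\Omega(t)\subseteq\calX(t)$ and $\calA\subseteq\calX^\star$.

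(Part (ii)). Fix $\varepsilon$ as above and choose $T$ so that also $\kappa e^{-\mu T}\le1/2$. For $s\in[T,2T]$, \eqref{eq:gron} gives
\[
\dist(z(kT+s),\calA)\le\tfrac12\big(\dist(z(kT),\calA)+\eta\big)+G\eta.
\]
Each point of $\calX^\star$ is the endpoint of arbitrarily long $\eta$-solutions, all starting in a fixed bounded set. Iterating shows that it lies within $(1+2G)\eta$ of $\calA$.
\end{proof}

Under the hypotheses of Theorem~\ref{thm:conv}, one can also refine as time passes. If $\calX_k(t)$, $k\ge0$, are families satisfying~\eqref{eq:hyp} with $\eta_k\to0$, then the finite intersections $\bigcap_{k\le t}\calX_k(t)$ are invariant and nested, and they decrease exactly to $\calA$.

For contracting systems, the comparison with convex invariant sets is of first order in $\delta$.

\begin{proposition}[Comparison with convex invariant sets]\label{prop:first}
Assume~\eqref{eq:small}, and suppose that for some $\mu>0$
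\[
(x-x')^\top\big(\fc(x,w)-\fc(x',w)\big)\le-\mu|x-x'|^2
\]
for all $x,x'\in\calS$ and $w\in\calW$. There is a constant $C$, depending only on $n,M,L,\mu$ and $\diam\calS$, such that
\[
\calX^\star\subseteq\calC+C(\gamma+\delta)\ball
\]
for every nonempty compact convex invariant set $\calC\subseteq\calS$.
\end{proposition}
\begin{proof}
Write $y=y^\star$ and $d=\dist(\cdot,\calC)$. The set $Z=\{z:\Psi_y(z)\le1/2\}$ is a finite union of closed balls. Let $x_0\in\calX^\star\setminus\calC$, set $z_0=x_0+(1-\beta)\nabla d(x_0)$, and let $c_0$ be a lattice point nearest to $(x_0+z_0)/2$. By the parallelogram law,
\[
\Psi_y(z_0)\le|x_0-c_0|^2+|c_0-z_0|^2\le\frac{(1-\beta)^2+n\delta^2}{2}\le\frac12.
\]
By convexity of $\calC$, $d(z_0)=d(x_0)+1-\beta$. Hence $d(x_0)\le D-1+\beta$, where $D=\max_Zd$. We may therefore assume $D\ge1+10\beta$.

Let $z\in Z$ attain $D$, let $\pi$ be its projection onto $\calC$, and put $\nu=(z-\pi)/D$. Let $c$ attain $\Psi_y(z)$ and put $r=(1/2-y_c)^{1/2}$. The point $z$ maximizes $d$ over $c+r\ball\subseteq Z$. As $d$ is convex with gradient $\nu$ at $z$, this forces $z=c+r\nu$. Lemma~\ref{lem:acc} thus applies with $a=-r\nu$ and $\psi=1/2$.

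Since $y$ is an equilibrium and $y_c<1$, we have $\sfE_c(y)<\delta$. In particular, some point of $B_c(y)$ is within $\sqrt{y_c}+\delta$ of $c$. The first claim of Lemma~\ref{lem:acc} gives $r\le(1/2-r^2)^{1/2}+3\beta$, so $r\le1/2+3\beta$. Consequently $\ell:=D-2r\ge4\beta$.

Take $(x,w,p)$ from Lemma~\ref{lem:acc}. Then $x-\pi=\ell\nu+\xi$ with $|\xi|\le2\beta$, so $\ell/2\le|x-\pi|\le3\ell/2$. Invariance of $\calC$ gives $\nu^\top\fc(\pi,w)\le0$. Contraction then gives
\[
\ell\,\nu^\top\fc(x,w)\le-\mu|x-\pi|^2+2\beta L|x-\pi|,
\]
so $\nu^\top\fc(x,w)\le-\mu\ell/4+3L\beta$. Substituting in~\eqref{eq:acc},
\[
\tfrac12-2r^2+\tfrac12r\mu\ell\le\Delta:=2\gamma+(10+6L)\beta.
\]
If $r\le1/4$, then $\Delta\ge3/8$ and $d(x_0)\le\diam\calS\le\frac83\Delta\diam\calS$. If $r>1/4$, use $\frac12-2r^2\ge-7\beta$ to get $\ell\le8(\Delta+7\beta)/\mu$. Then $d(x_0)\le D-1+\beta\le\ell+7\beta$. Both bounds have the required form.
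\end{proof}

\section{Examples and Lower Bounds}

\subsection{A Nonconvex Attracting Set}
Consider the two-neuron controller $N(x)=\operatorname{ReLU}(x_1)+\operatorname{ReLU}(-x_1)=|x_1|$ and the system
\[
\dot x_1=-x_1+w,\qquad\dot x_2=-x_2+N(x),\qquad w\in[-1,1],
\]
with $\calK=\calS=[-1,1]\times[0,1]$. The largest outward velocity on each face is zero. Thus $\calS$ is invariant, and the family of~\cite[Theorem~1]{HJC} stays equal to $\calS$ even for the minimal inclusion function. Constant disturbances give the equilibria $(\pm1,1)$. So every closed convex set attracting $\calS$ contains $(0,1)$, whatever its number of faces.

If $x_1(t)=\zeta$, then $|x_1(t-s)|\le\min\{1,(1+|\zeta|)e^s-1\}$ for $0\le s\le t$. Inserting this in the variation of constants formula for $x_2$ shows that every point of $\calA$ satisfies
\[
x_2\le|x_1|+(1+|x_1|)\ln\frac{2}{1+|x_1|}.
\]
At $x_1=0$ the bound is $\ln2<1$, so all convex attracting sets have an error bounded away from zero. On the other hand, two trajectories with the same disturbance approach each other exponentially, and $\calA$ is invariant. Theorem~\ref{thm:conv}(ii) therefore gives $d_H(\calX^\star,\calA)=O(\gamma+\sqrt\delta)$.

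\subsection{Sharpness of the Square Root}
The order $\sqrt\delta$ in Theorem~\ref{thm:main}(iii) cannot be improved by any other choice of radii, even with exact knowledge of the dynamics.

\begin{proposition}[Lattice lower bound]\label{prop:sharp}
Let $\fc(x)=(-x_1,0)$, $\calS=[-1,1]^2$, $\delta\le1/16$, $r=\sqrt\delta/10$ and $\calK=\{(1,r),(1,-r)\}$. If $\calX[y]\supseteq\calK$ is invariant, then $\calX[y]\not\subseteq\Omega^\eta(0)$ for every $\eta<\sqrt\delta/20$.
\end{proposition}
\begin{proof}
An $\eta$-solution has $\dot z_1\le-z_1+2\eta$ and $|\dot z_2|\le\eta$. If it ends at $(1/2,0)$ at time $T$, then $1/2\le(1+\eta)e^{-T}+2\eta$, so $T<1$. The second coordinate gives $r\le2\eta$, a contradiction. It remains to show that $(1/2,0)\in\calX[y]$.

Let $O$ be the union of the open discs removed in~\eqref{eq:X}. It avoids the segments $[0,1]\times\{\pm r\}$, which lie in $\calX[y]$. Consider any open disc of radius at most $1/8$ that avoids these segments and meets $Q=[1/2,3/4]\times(-r,r)$. It lies in $0<x_1<1$, hence in the strip $|x_2|<r$, so its radius is at most $r<1/8$. A larger disc meeting $Q$ would contain a disc of radius $1/8$ meeting $Q$. Thus all removed discs meeting $Q$ lie in the strip and have radius at most $r$.

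Suppose $(1/2,0)\in O$. Trajectories move left, so invariance implies that $O\cap Q$ is preserved by shifts to the right within $Q$. Hence $H(s)=\sup\{b:(s,b)\in O\cap Q\}$ is nondecreasing on $[1/2,3/4]$, with values in $(0,r]$.

Take $s\in\delta(\Z+\frac12)$ with $1/2<s\le3/4-\delta$. The point $(s,H(s))$ lies on the upper arc of a removed disc meeting $Q$, with center $c$ and radius $R\le r$. Monotonicity of $H$ rules out $c_1<s$, so $\ell=c_1-s\ge\delta/2$. Following this arc for a horizontal distance $\delta/2$,
\begin{align*}
H(s+\delta)-H(s)&\ge\sqrt{R^2-(\ell-\delta/2)^2}-\sqrt{R^2-\ell^2}\\
&\ge\delta^2/(8r).
\end{align*}
There are at least $1/(4\delta)-2\ge1/(8\delta)$ such values of $s$. Summing gives $r\ge\delta/(64r)$, contrary to $r^2=\delta/100$.
\end{proof}

\subsection{The Number of Verifier Evaluations}
The network enters the construction only through $\Fc$, and all evaluations of $\Fc$ can be made once, in advance.

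\begin{proposition}[Optimal order of evaluations]\label{prop:calls}
\leavevmode
\begin{enumerate}[i)]
\item Given a linearly convergent inclusion function, the whole family in Theorem~\ref{thm:main} can be computed with perturbation level $\eta$ from $O(\eta^{-(n+q)})$ evaluations of that function, as $\eta\to0$.
\item Let $\calK=\calS=[-1,1]^n$, $\calW=[-1,1]^q$ and $0<\eta\le1/128$. Consider the closed loops that leave $\calS$ invariant and are $2$-Lipschitz in the maximum norm. Suppose they are accessible only through the inclusion function $\fc(x,w)+2r[-1,1]^n$, where $(x,w)$ is the center of the queried interval and $r$ is its maximum-norm radius. Any deterministic procedure that always returns a set $\calX$ with $\calA\subseteq\calX\subseteq\bigcap_t\Omega^\eta(t)$ needs at least $\lfloor1/(128\eta)\rfloor^{n+q}$ evaluations in the worst case.
\end{enumerate}
\end{proposition}
\begin{proof}
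(Part (i)). Divide $\calS$ and $\calW$ into intervals $Q_l$ and $W_j$ with sides at most $\sqrt\delta$, and store the $O(\delta^{-(n+q)/2})$ values $\Fc(Q_l,W_j)$. In~\eqref{eq:E}, replace $\Fc(B,W_j)$ by the interval hull of the stored $\Fc(Q_l,W_j)$ with $Q_l\cap B\ne\emptyset$. This is a valid enclosure. Each of these stored intervals has diameter $O(\sqrt\delta)$ and meets $\fc(B\times W_j)$. That set has diameter $O(\sqrt\delta)$ when $B$ has sides at most $4\delta$. So the new accuracy is $\gamma=O(\sqrt\delta)$, and $\eta$ is of order $\sqrt\delta$.

(Part (ii)). Let $\alpha=16\eta$ and run the procedure on $f_0(x,w)=-\alpha x$. Its $\eta$-solutions satisfy $|\dot z_i+\alpha z_i|\le2\eta$, so the output lies in $[-1/8,1/8]^n$. The cube $[1/2,3/4]^{n+q}$ contains $\lfloor1/(128\eta)\rfloor^{n+q}$ disjoint open cubes of side $2\alpha$. If fewer evaluations are made, one of these cubes contains the center of no query. Let $(\xi,\omega)$ be its center, and set
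\[
f_1(x,w)=-\alpha x+\xi\max\{0,\alpha-\|(x,w)-(\xi,\omega)\|_\infty\}.
\]
This field is $2$-Lipschitz and agrees with $f_0$ near $\partial\calS$, so it belongs to the class. It gives the same answers as $f_0$, and hence the same output. But $\xi$ is an equilibrium of $f_1$ under $w\equiv\omega$, so it lies in the set $\calA$ of $f_1$ and not in the output.
\end{proof}

For $q=0$, both fields in this proof are closed loops $\dot x=N(x)$ with ReLU networks.

\section{Conclusions}
Lifting by squared distances lets one embedding trajectory produce nested invariant sets whose conservatism is bounded over an infinite horizon. From any invariant interval, and with a linearly convergent inclusion function, refinement recovers the true reachable sets and the smallest uniformly attracting set. Monotonicity of the inclusion function is not needed. The results are analytical, and we report no numerical experiments. Exponential cost is unavoidable for black-box methods with this guarantee, so hyper-rectangles remain the practical choice in high dimension. The number of verifier evaluations has optimal order, but the embedding has $O(\eta^{-2n})$ states, and we leave open whether constraints adapted to the flow can reduce this number to $O(\eta^{-n})$.

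\end{document}
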